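# Quaternion Non-negative Matrix Factorization: short proofs of the uniqueness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives short proofs of the two main uniqueness results of Flamant, Miron and Brie for quaternion non-negative matrix factorization (QNMF): a sufficient condition for two sources and a necessary condition for any number of sources. Two elementary facts about the Poincaré ball replace the original study of quadratic inequalities: *(i)* a boundary point is not a mixture of other points and *(ii)* an interior point remains inside after a small displacement. The proofs need neither the intensity inequalities of the first result nor the non-vanishing assumption of the second. For two sources, they therefore give a necessary and sufficient condition. The same argument yields a sufficient condition for any number of sources that requires no zero entry in the source factor.

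## I. Introduction

Spectro-polarimetric imaging records the intensity and the polarization of light over many wavelengths and pixels. To unmix such data, Flamant, Miron and Brie [1] introduced QNMF, a version of non-negative matrix factorization (NMF) whose sources take values in the cone of Stokes vectors. Their central theoretical finding is that polarization can make the factorization unique even when no source ever vanishes. It consists of a sufficient condition for two sources [1, Prop. 3] and a necessary condition for any number of non-vanishing sources [1, Prop. 4].

Both results are obtained in [1] by computation. The first proof parameterizes the changes of basis, imports the admissible NMF intervals from [2], and intersects them with the solution sets of two quadratic inequalities. The second locates the roots of another quadratic through its discriminant and a case analysis. We know of no other proof of these results. The later uniqueness result of Pan and Ng [3, Property 2] addresses a different question, since it compares only factorizations whose sources are columns of the data.

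For ordinary NMF, geometric arguments are well established [4]–[6], and we borrow two of them. The first is that a source can be identified when it appears in the data and is an extreme point of the feasible region; see Gillis [7, Lemma 1] and Gillis and Rajkó [8, Thm. 6]. The second is that subtracting a small multiple of one source from another destroys uniqueness whenever it is feasible; see [8, Thm. 2]. This perturbation is also the one used in [1]. The extremality of fully polarized light is classical as well.

Our contribution is to show that these ideas prove both results of [1], under weaker hypotheses, with no parameterization and no quadratic inequality. They also give a general sufficient condition of the kind conjectured in [1, Sec. IV-C]. No result from the references is used in the proofs.

Section II establishes the two facts about polarization, and Section III recalls the model. Section IV states the uniqueness conditions and derives those of [1] from them. Section V concludes, and the Appendix contains the uniqueness proofs.

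## II. Preliminaries

### A. Quaternions and Stokes parameters

Quaternions will only be added and multiplied by real numbers. We thus regard $\mathbb H$ as $\mathbb R\oplus\mathbb R^3$, with $w=\operatorname{Re}w+\operatorname{Im}w$, and write $\mathbb Rw$ for the set of real multiples of $w$. Stokes vectors form the set

$$\mathbb H_{\mathcal S}=\{w\in\mathbb H:\ |\operatorname{Im}w|\le\operatorname{Re}w\},$$

which is a convex cone by the triangle inequality. Its boundary $\partial\mathbb H_{\mathcal S}$ is given by $|\operatorname{Im}w|=\operatorname{Re}w$.

A non-zero $w\in\mathbb H_{\mathcal S}$ can be written

$$w=I(1+\Phi\boldsymbol\mu),\tag{1}$$

with intensity $I>0$, degree of polarization $\Phi\in[0,1]$ and unit axis $\boldsymbol\mu\in\mathbb R^3$. Its *state* $\Phi\boldsymbol\mu=\operatorname{Im}w/\operatorname{Re}w$ lies in the closed unit ball of $\mathbb R^3$, the Poincaré ball. Two non-zero elements of $\mathbb H_{\mathcal S}$ are proportional exactly when their states agree. The boundary $\partial\mathbb H_{\mathcal S}$ consists of $0$ and the *fully polarized* elements, those with $\Phi=1$.

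### B. Two properties of the polarization constraint

**Proposition 1.** *Let $u,v,w\in\mathbb H_{\mathcal S}$.*

*(i) If $w=u+v$ and $w\in\partial\mathbb H_{\mathcal S}$, then $u,v\in\mathbb Rw$.*

*(ii) If $w\notin\partial\mathbb H_{\mathcal S}$ or $v\in\mathbb Rw$, then $w-\varepsilon v\in\mathbb H_{\mathcal S}$ for all small $\varepsilon>0$.*

*Proof.* (i) This is clear if $u$ or $v$ is zero. Otherwise, the state of $w$ is the average of the states of $u$ and $v$, weighted by their positive intensities. It lies on the unit sphere, so it is an extreme point of the ball, and the three states agree.

(ii) Either $w$ is an interior point, or $v=tw$ and $w-\varepsilon v=(1-\varepsilon t)w$. ∎

## III. Quaternion Non-negative Matrix Factorization

A QNMF of $\mathbf X$ with $P$ sources is a factorization

$$\mathbf X=\mathbf W\mathbf H=\sum_{p=1}^P\mathbf w_p\mathbf h_p,\qquad \mathbf W\in\mathbb H_{\mathcal S}^{M\times P},\quad \mathbf H\in\mathbb R_+^{P\times N}.\tag{2}$$

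The columns $\mathbf w_p$ of $\mathbf W$ are the sources, and the rows $\mathbf h_p$ of $\mathbf H$ are their activations. We call the matrices $\mathbf w_p\mathbf h_p$ the *terms* of the factorization. For a non-zero entry $w_{mp}$, the parameters in (1) are denoted by $I_{mp}$, $\Phi_{mp}$ and $\boldsymbol\mu_{mp}$.

**Definition 1** ([1]). The QNMF (2) is *essentially unique* if every QNMF $\mathbf X=\widetilde{\mathbf W}\widetilde{\mathbf H}$ with $P$ sources satisfies $\widetilde{\mathbf W}=\mathbf W\mathbf D\boldsymbol\Pi$ and $\widetilde{\mathbf H}=(\mathbf D\boldsymbol\Pi)^{-1}\mathbf H$, for some diagonal matrix $\mathbf D$ with positive diagonal and some permutation matrix $\boldsymbol\Pi$.

## IV. Uniqueness conditions for QNMF

Both main results involve the same two conditions. For every ordered pair $(p,q)$ with $p\ne q$,

$$\exists\, m:\quad w_{mp}\in\partial\mathbb H_{\mathcal S}\ \text{ and }\ w_{mq}\notin\mathbb Rw_{mp},\tag{U1}$$

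$$\exists\, n:\quad h_{pn}=0\ \text{ and }\ h_{qn}>0.\tag{U2}$$

When $w_{mp}$ and $w_{mq}$ are non-zero, Section II-A shows that the requirement on $m$ in (U1) is equivalent to

$$\Phi_{mp}=1\quad\text{and}\quad\Phi_{mq}\boldsymbol\mu_{mq}\ne\boldsymbol\mu_{mp}.\tag{3}$$

### A. Two sources: sufficient condition

**Proposition 2.** *If $P=2$ and (U1) and (U2) hold, then the QNMF $\mathbf X=\mathbf W\mathbf H$ is essentially unique.*

*Proof.* Given in Appendix A. ∎

This contains [1, Prop. 3]. Condition (C2) of that result is (U2). Its condition (C1), once misprinted indices are corrected, asks for each $(p,q)\in\{(1,2),(2,1)\}$ that some $m$ satisfy both (3) and

$$I_{mp}\ \ge\ \frac12\,\frac{1-\Phi_{mq}^2}{1-\Phi_{mq}\langle\boldsymbol\mu_{mp},\boldsymbol\mu_{mq}\rangle}\,I_{mq}.\tag{4}$$

The two entries involved are non-zero, since their degrees of polarization are defined.¹ Hence (C1) implies (U1), and (4) can be discarded.

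Discarding (4) enlarges the class of factorizations covered. Consider

$$\mathbf W=\begin{bmatrix}1+\boldsymbol i&4\\4&1+\boldsymbol i\end{bmatrix},\qquad\mathbf H=\begin{bmatrix}1&0\\0&1\end{bmatrix}.$$

This QNMF is essentially unique by Proposition 2. However, no rescaling of the sources by $t_1,t_2>0$ satisfies (C1), because (4) would require both $t_1\ge2t_2$ and $t_2\ge2t_1$.

¹ *Assigning arbitrary states to zero entries does not give a stronger valid statement. The case $w_{mp}=0\ne w_{mq}$ is already covered by (U1). Allowing $w_{mq}=0$ would make the statement false: the sources $(1+\boldsymbol i,\,1)^\top$ and $(0,\,1+\boldsymbol i)^\top$ would satisfy (C1), yet they violate (U1), which is necessary by Proposition 3 below.*

### B. General case ($P\ge2$)

**Proposition 3** (Necessary condition). *If the QNMF $\mathbf X=\mathbf W\mathbf H$ is essentially unique, then (U1) and (U2) hold.*

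*Proof.* Given in Appendix B. ∎

When all intensities are positive, (3) turns (U1) and (U2) into conditions (A1) and (A2) of [1]. This special case is exactly [1, Prop. 4]. Moreover, Propositions 2 and 3 together show that **a QNMF with two sources is essentially unique if and only if (U1) and (U2) hold.**

The results of [1] are now recovered. We add that the argument for two sources extends to any $P$. Let $\mathbf e_1,\dots,\mathbf e_P$ be the canonical basis of $\mathbb R^P$.

**Proposition 4** (Sufficient condition). *Let $P\ge2$, and suppose that the following hold for every $p$:*

- *(V1) if $\mathbf c\in\mathbb R^P$ satisfies $(\mathbf W\mathbf c)_m\in\mathbb Rw_{mp}$ for all $m$ such that $w_{mp}\in\partial\mathbb H_{\mathcal S}$, then $\mathbf c\in\mathbb R\mathbf e_p$;*
- *(V2) some column of $\mathbf H$ is a positive multiple of $\mathbf e_p$.*

*Then the QNMF $\mathbf X=\mathbf W\mathbf H$ is essentially unique.*

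*Proof.* Given in Appendix C. ∎

For $P=2$, these conditions reduce to (U1) and (U2). Condition (V2) is separability [4], and (V1) is the polarized counterpart of the rank condition in [8, Thm. 6].

Unlike that rank condition, (V1) can hold for every $P$ without any zero in $\mathbf W$, which confirms the conjecture of [1, Sec. IV-C]. Take $M=P$, and let $\mathbf W$ have entries $1+\boldsymbol j$ on the diagonal and $1+\boldsymbol i$ elsewhere. The $\boldsymbol j$-component of $(\mathbf W\mathbf c)_m$ is $c_m$, so the hypothesis of (V1) forces $c_m=0$ for all $m\ne p$.

For $P=3$, condition (V1) holds as soon as the sources are fully polarized with pairwise distinct axes at one index $m$. Indeed, three distinct points of a sphere are never collinear, so $w_{m1},w_{m2},w_{m3}$ are linearly independent over $\mathbb R$. The experiment in [1, Sec. VI-B] uses three fully polarized sources and separable activations. The uniqueness observed there thus follows from Proposition 4, provided the three axes differ at some wavelength.

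## V. Conclusion

The uniqueness results of [1] follow from a simple alternative. Fully polarized light splits only into multiples of itself, whereas non-zero light that is not fully polarized contains a small amount of every state. This gives short proofs, removes two hypotheses and characterizes uniqueness for two sources. For three or more sources, our necessary and sufficient conditions differ, and we do not obtain a characterization.

## Appendix: Proofs of the uniqueness conditions

### A. Proof of Proposition 2

Let $\mathbf X=\widetilde{\mathbf W}\widetilde{\mathbf H}$ be any QNMF with two sources. By (U2), each $\mathbf w_p$ is a positive multiple of a column of $\mathbf X$, so

$$\mathbf w_p=a_p\widetilde{\mathbf w}_1+b_p\widetilde{\mathbf w}_2,\qquad a_p,b_p\ge0,\quad p=1,2.\tag{5}$$

Suppose that $a_p,b_p>0$ for some $p$. Let $q$ be the other index, and take $m$ from (U1). Proposition 1(i) gives $\widetilde w_{m1},\widetilde w_{m2}\in\mathbb Rw_{mp}$. Then (5) gives $w_{mq}\in\mathbb Rw_{mp}$, a contradiction. Each $\mathbf w_p$ is therefore a non-negative multiple of a single column of $\widetilde{\mathbf W}$.

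By (U1), neither of $\mathbf w_1,\mathbf w_2$ is a real multiple of the other, so they are linearly independent over $\mathbb R$. Hence the two multiples are positive and the two columns are distinct, that is, $\widetilde{\mathbf W}=\mathbf W\mathbf D\boldsymbol\Pi$. Finally, $\mathbf W(\mathbf H-\mathbf D\boldsymbol\Pi\widetilde{\mathbf H})=0$, and independence gives $\mathbf H=\mathbf D\boldsymbol\Pi\widetilde{\mathbf H}$. ∎

### B. Proof of Proposition 3

By essential uniqueness, all QNMFs of $\mathbf X$ with $P$ sources have the same terms up to order, and the same number of zero activation rows. No term $\mathbf w_p\mathbf h_p$ is zero, since we could then replace $(\mathbf w_p,\mathbf h_p)$ by either $(0,0)$ or $(0,[1\cdots1])$ and obtain different numbers of zero rows.

Fix $p\ne q$ and consider the identity

$$\mathbf w_p\mathbf h_p+\mathbf w_q\mathbf h_q=(\mathbf w_p-\varepsilon\mathbf w_q)\,\mathbf h_p+\mathbf w_q\,(\mathbf h_q+\varepsilon\mathbf h_p).\tag{6}$$

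Since $\mathbf w_q\mathbf h_p\ne0$, distinct values of $\varepsilon$ give distinct terms $(\mathbf w_p-\varepsilon\mathbf w_q)\mathbf h_p$. Substituting (6) into (2) can therefore produce a QNMF for only finitely many $\varepsilon$.

If (U1) fails for $(p,q)$, the substitution produces a QNMF for all small $\varepsilon>0$, by Proposition 1(ii). If (U2) fails for $(q,p)$, then $h_{qn}>0$ whenever $h_{pn}>0$, and it produces a QNMF for all $\varepsilon<0$ close to zero. Either failure is a contradiction. ∎

### C. Proof of Proposition 4

If $\mathbf W\mathbf c=0$ with $\mathbf c$ real, then (V1) gives $\mathbf c\in\mathbb R\mathbf e_1\cap\mathbb R\mathbf e_2=\{0\}$. The sources are thus linearly independent over $\mathbb R$.

Let $\mathbf X=\widetilde{\mathbf W}\widetilde{\mathbf H}$ be any QNMF with $P$ sources. By (V2), we have $\mathbf W=\widetilde{\mathbf W}\mathbf G$ for some $\mathbf G\in\mathbb R_+^{P\times P}$. Independence makes $\mathbf G$ invertible, so $\widetilde{\mathbf W}=\mathbf W\mathbf G^{-1}$.

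Fix $p$ and choose $k$ with $g_{kp}>0$. Whenever $w_{mp}\in\partial\mathbb H_{\mathcal S}$, Proposition 1(i) applied to

$$w_{mp}=g_{kp}\widetilde w_{mk}+\sum_{\ell\ne k}g_{\ell p}\widetilde w_{m\ell}$$

gives $\widetilde w_{mk}\in\mathbb Rw_{mp}$. By (V1), $\mathbf G^{-1}\mathbf e_k=t\mathbf e_p$ for some real $t$. Multiplying by $\mathbf G$ and reading the $k$-th entry gives $1=tg_{kp}$, so $t>0$. Distinct indices $p$ thus have distinct indices $k$, and $\mathbf G^{-1}=\mathbf D\boldsymbol\Pi$. As in Appendix A, independence then gives $\mathbf H=\mathbf D\boldsymbol\Pi\widetilde{\mathbf H}$. ∎

## References

Statement numbers in [1], [3], [7] and [8] refer to the arXiv versions.

[1] J. Flamant, S. Miron and D. Brie, "Quaternion non-negative matrix factorization: definition, uniqueness, and algorithm," *IEEE Trans. Signal Process.*, vol. 68, pp. 1870–1883, 2020. arXiv:1903.10593.

[2] S. Moussaoui, D. Brie and J. Idier, "Non-negative source separation: range of admissible solutions and conditions for the uniqueness of the solution," in *Proc. IEEE ICASSP*, 2005.

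[3] J. Pan and M. K. Ng, "Separable quaternion matrix factorization for polarization images," arXiv:2207.14039, 2022.

[4] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" in *Advances in Neural Information Processing Systems 16*, 2003.

[5] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen and S. H. Jensen, "Theorems on positive data: on the uniqueness of NMF," *Comput. Intell. Neurosci.*, article 764206, 2008.

[6] K. Huang, N. D. Sidiropoulos and A. Swami, "Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, pp. 211–224, 2014.

[7] N. Gillis, "Sparse and unique nonnegative matrix factorization through data preprocessing," *J. Mach. Learn. Res.*, vol. 13, pp. 3349–3386, 2012. arXiv:1204.2436.

[8] N. Gillis and R. Rajkó, "Partial identifiability for nonnegative matrix factorization," *SIAM J. Matrix Anal. Appl.*, vol. 44, pp. 27–52, 2023. arXiv:2206.08022.
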